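# Sharp worst-case bounds for inexact shift-and-invert Krylov approximation of Stieltjes matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case effect of inexact inner solves on the shift-and-invert Arnoldi approximation of $f(A)b$, where $f$ is a Stieltjes function and $A$ is Hermitian positive definite with condition number $\kappa$. We assume exact arithmetic, full orthogonalization and the shift $-\sqrt{\lambda_{\min}\lambda_{\max}}$, and we allow arbitrary inner errors within the tolerances. An extremal problem on the unit circle gives the exact worst-case convergence factor of the computed residuals. For a fixed spectral interval and $\varepsilon\to0$, this factor deteriorates like $\varepsilon^{4/5}$ if each solve has error at most $\varepsilon$. It deteriorates like $\varepsilon\log(1/\varepsilon)$ if the accumulated perturbation has norm at most $\varepsilon$, improving the $\sqrt\varepsilon$ estimate of Güttel and Schweitzer. For large $\kappa$, we show that the critical inner residual norm is of order $\kappa^{-5/8}$, and we find the worst-case error of geometric relaxation up to absolute constants.

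## 1. Introduction

Rational Krylov methods approximate the action $f(A)b$ of a matrix function from a space of small dimension, which makes them attractive when few vectors can be stored. Each step requires a linear solve. If $A$ is available only through matrix-vector products, these solves are done by an inner iteration, which must be stopped at some tolerance.

Let $A$ be Hermitian with spectrum in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, let $\kappa=\lambda_{\max}/\lambda_{\min}>1$, and let $\|b\|=1$. We consider *Stieltjes functions*
$$
f(\lambda)=\int_0^\infty\frac{d\mu(t)}{\lambda+t},
$$
where $\mu\ne0$ is a nonnegative measure on $[0,\infty)$ with $\int(1+t)^{-1}d\mu(t)<\infty$. Put $\sigma=\sqrt{\lambda_{\min}\lambda_{\max}}$ and $B=(A+\sigma I)^{-1}$. The *inexact shift-and-invert method* is the Arnoldi process for $B$ and $v_1=b$ in which the $j$th solve leaves a residual $r_j$. With $R_m=[r_1,\dots,r_m]$, it produces
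$$
B(V_m-R_m)=V_m\widehat H_m+\widehat h\,v_{m+1}e_m^T, \tag{1.1}
$$
where $v_1,\dots,v_{m+1}$ are orthonormal and $\widehat H_m$ is upper Hessenberg. The approximation to $f(A)b$ is
$$
g_m=V_m\,g(\widehat H_m)e_1,\qquad g(y)=f(y^{-1}-\sigma).
$$
For exact solves, the error bounds in [2, 7] have the convergence factor
$$
\alpha=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}.
$$

Several lines of work address the effect of inexactness.

- Relaxation strategies let the inner tolerance grow as the outer iteration converges [3, 14, 15, 16]. Their analysis mainly concerns the gap between true and computed residuals. Convergence in backward error of relaxed GMRES is proved in [6].
- Rates for the perturbed iteration have been bounded through pseudospectra [13] and enlarged fields of values [7, 11].
- For flexible GMRES, Güttel and Nyman [8] prove an Elman-type geometric bound under a small inner tolerance that is independent of the number of steps.
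- The location of Ritz values in the finite precision Lanczos process is studied in [9, 10]. That model differs from ours because orthogonality is lost.

Our starting point is the analysis of Güttel and Schweitzer [7]. They view (1.1) as an exact decomposition for $B+E_m$, where $E_m=-BR_mV_m^H$. If $\|E_m\|\le\varepsilon$, the field of values of this matrix lies in a stadium. Enclosing the stadium in an ellipse and using [1], they obtain the convergence factor $\alpha+O(\sqrt\varepsilon)$, and they observe less deterioration in experiments [7, Appendix A]. For a target accuracy $\varepsilon$, they also propose the empirical rule $\|r_j\|\le\varepsilon_j$ with
$$
\varepsilon_j=\varepsilon_1\alpha^{1-j},\qquad
\varepsilon_1=\frac{\varepsilon}{2\big((\lambda_{\min}+\sigma)|f'(\lambda_{\min})|+(\lambda_{\max}+\sigma)|f'(\sigma)|\big)}; \tag{1.2}
$$
see [7, Section 5.3]. This raises the following question.

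**If only the sizes of the inner errors are known, how much can they slow the outer iteration, and which tolerances are safe?**

We answer it with upper bounds and matching examples. The first results apply to inexact Arnoldi iterations with any Hermitian matrix of norm at most one. If each product has error at most $\delta\le1/4$, the supremum of the real parts of all possible Ritz values, over all numbers of steps, lies between $1+\delta^{4/5}$ and $1+5\delta^{4/5}$. We characterize this supremum exactly, as well as the worst-case convergence factor at every real point beyond it. To our knowledge, neither characterization nor the exponent $4/5$ has appeared before.

For the shift-and-invert method, we replace $\sqrt\varepsilon$ by $\varepsilon\log(1/\varepsilon)$ with the optimal leading constant. For large $\kappa$, we show that (1.2) can miss its target by a factor of order $\kappa^{1/8}$, and we determine the correction needed.

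Section 2 rescales the problem and represents the error. Section 3 treats Ritz values and convergence factors, and Section 4 treats inner tolerances. We compare the results with those of [7] in Section 5 and conclude in Section 6. The extremal problem is evaluated in Appendix A.

## 2. Inexact shift-and-invert iterations

### 2.1. Scaling to the unit interval

Define
$$
\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=-\log\alpha,\qquad z_0=\frac1\beta=\cosh\gamma,\qquad d=z_0-1 .
$$
Write $B=\frac{\beta}{2\sigma}(z_0I+C)$ and $\widehat H_m=\frac{\beta}{2\sigma}(z_0I+H_m)$. Then $C$ is Hermitian, $\|C\|\le1$, and (1.1) becomes
$$
CV_m+F_m=V_mH_m+h\,v_{m+1}e_m^T, \tag{2.1}
$$
$$
F_m=-(z_0I+C)R_m,\qquad \|E_m\|=\frac{\beta}{2\sigma}\|F_m\|. \tag{2.2}
$$

By a *decomposition* we mean any relation (2.1) in which $C$ is Hermitian with $\|C\|\le1$, the $v_j$ are orthonormal, $H_m$ is upper Hessenberg with positive subdiagonal, and $h\ge0$. Every decomposition arises from a run of the method: take $b=v_1$, $A=\sigma(I-\beta C)(I+\beta C)^{-1}$, and $R_m$ from (2.2). By appending decoupled eigenvalues $\pm1$ to $C$, we can make both $\lambda_{\min}$ and $\lambda_{\max}$ eigenvalues of $A$.

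### 2.2. An error representation

For $\lambda=\sigma(1-\beta x)/(1+\beta x)$ we have
$$
\frac1{\lambda+t}=\frac1{\sigma+t}+\nu(t)\frac{x}{1-\omega x},\qquad
\omega=\beta\,\frac{\sigma-t}{\sigma+t},\qquad \nu(t)=\frac{2\sigma\beta}{(\sigma+t)^2}. \tag{2.3}
$$
Since $|\omega|\le\beta$, the vector $g_m$ is defined whenever the eigenvalues of $H_m$ have real parts in $(-z_0,z_0)$.

**Lemma 2.1.** *Under this condition, let $y=y(\omega)=(I-\omega H_m)^{-1}e_1$. Then*
$$
f(A)b-g_m=\int_0^\infty\nu(t)\,(I-\omega C)^{-1}\big(hy_mv_{m+1}-F_my\big)\,d\mu(t). \tag{2.4}
$$
*Moreover,*
$$
\int_0^\infty\frac{\nu(t)}{1-|\omega|}\,d\mu(t)\le f(\lambda_{\min}). \tag{2.5}
$$

*Proof.* Equation (2.1) gives
$$
(I-\omega C)^{-1}b-V_my=\omega(I-\omega C)^{-1}(hy_mv_{m+1}-F_my). \tag{2.6}
$$
Now use (2.3) and $x/(1-\omega x)=((1-\omega x)^{-1}-1)/\omega$, with continuity at $\omega=0$. This proves (2.4).

For $\omega\ge0$, setting $x=1$ in (2.3) shows that $\nu/(1-\omega)\le1/(\lambda_{\min}+t)$. For $\omega<0$ we have $1-|\omega|\ge\beta+\omega=(\sigma+t)\nu$, which gives the same bound. ∎

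The matrix $\widetilde C=C+F_mV_m^H$ satisfies (2.1) without an error term. If $\|\widetilde C\|<z_0$, then (2.4) and (2.6) therefore also hold with $\widetilde C$ in place of $C$ and with $F_my$ omitted. The left side of (2.4) is then $g(B+E_m)b-g_m$.

## 3. Worst-case convergence of inexact Arnoldi iterations

For $\delta>0$ we consider two error models, indexed by $p$:
$$
p=2:\quad \max_j\|F_me_j\|\le\delta,\qquad\qquad p=\infty:\quad\|F_m\|\le\delta .
$$
We speak of $(p,\delta)$-decompositions. The first model describes a fixed tolerance per step and allows $\|F_m\|=\delta\sqrt m$. The second is the model of [7, Appendix A]. In both cases $h\le1+\delta$.

The *computed residual norm* of the full orthogonalization method for $(zI-C)x=b$ is
$$
\operatorname{res}_m(z)=h\,|e_m^T(zI-H_m)^{-1}e_1|.
$$

### 3.1. An extremal problem on the unit circle

Norms of functions on the circle refer to the measure $d\theta/2\pi$. Let $\Psi_p(\delta)$ be the set of series $\psi(w)=\sum_{k\le1}\psi_kw^k$ with square-summable coefficients and
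$$
\big\|\operatorname{dist}\big(\psi(e^{i\theta}),[-1,1]\big)\big\|_{L^p}\le\delta .
$$
For $\rho>1$ define
$$
Z(\rho)=Z_p(\rho,\delta)=\max_{\psi\in\Psi_p(\delta)}\operatorname{Re}\psi(\rho),\qquad z_*=\inf_{\rho>1}Z(\rho).
$$

The set $\Psi_p(\delta)$ is convex, closed and bounded in $L^2$, hence weakly compact. Weak convergence in this set implies locally uniform convergence on $|w|>1$. Thus the maximum exists and $Z$ is continuous.

The set is also invariant under rotations of $w$, under $\psi\mapsto-\psi$, and under conjugation of the coefficients. Consequently $|\operatorname{Re}\psi(w)|\le Z(|w|)$, and there is always a *real* maximizer, that is, one with real coefficients.

The next lemma combines exponential weights, as in the argument of Combes and Thomas [4], with Parseval's identity.

**Lemma 3.1.** *Let $D=\operatorname{diag}(1,\rho,\dots,\rho^{m-1})$. For every $(p,\delta)$-decomposition, the field of values of $DH_mD^{-1}$ lies in the strip $|\operatorname{Re}\zeta|\le Z(\rho)$. In particular, for real $\omega$ with $|\omega|Z(\rho)<1$,*
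$$
\|D(I-\omega H_m)^{-1}e_1\|\le\frac1{1-|\omega|Z(\rho)}. \tag{3.1}
$$

*Proof.* For a unit vector $x$, put
$$
\psi(w)=\sum_{j,k}\bar x_j\,(H_m)_{jk}\,x_k\,w^{j-k}.
$$
No power above the first occurs, because $H_m$ is Hessenberg. Let $x_\theta$ have entries $x_ke^{-ik\theta}$. Then
$$
\psi(e^{i\theta})=x_\theta^HH_mx_\theta=(V_mx_\theta)^HC(V_mx_\theta)+(V_mx_\theta)^HF_mx_\theta .
$$
Hence the distance of $\psi(e^{i\theta})$ from $[-1,1]$ is at most $\|F_mx_\theta\|$. For $p=\infty$ this is at most $\delta$. For $p=2$,
$$
\frac1{2\pi}\int_0^{2\pi}\|F_mx_\theta\|^2d\theta=\sum_k|x_k|^2\|F_me_k\|^2\le\delta^2 .
$$
So $\psi\in\Psi_p(\delta)$. The first claim follows from $\psi(\rho)=x^HDH_mD^{-1}x$. It implies $\|(I-\omega DH_mD^{-1})^{-1}\|\le(1-|\omega|Z(\rho))^{-1}$, and $De_1=e_1$ gives (3.1). ∎

### 3.2. Toeplitz examples

We now show that this bound cannot be improved. Let $\psi\in\Psi_p(\delta)$ be real with $\psi_1>0$, and let $\widetilde\psi(\theta)$ be the point of $[-1,1]$ nearest to $\psi(e^{i\theta})$. Write $\mathcal T_n(\cdot)$ for the $n\times n$ Toeplitz matrix whose $(j,k)$ entry is the Fourier coefficient of index $j-k$. Take
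$$
C=\mathcal T_{m+1}(\widetilde\psi),\qquad v_j=e_j,\qquad H_m=\mathcal T_m(\psi),\qquad h=\psi_1,
$$
and let $F_m$ consist of the first $m$ columns of $\mathcal T_{m+1}(\psi-\widetilde\psi)$. The column norms of a Toeplitz matrix are bounded by the $L^2$ norm of its symbol, and its spectral norm is bounded by the $L^\infty$ norm. This is therefore a real $(p,\delta)$-decomposition.

Put $\pi_m(z)=\psi_1^{-m}\det(zI-H_m)$, so that $\operatorname{res}_m(z)=1/|\pi_m(z)|$. With $\pi_0=1$ and $\pi_j=0$ for $j<0$, the Hessenberg recurrence reads $z\pi_j=\sum_{k\le1}\psi_k\pi_{j+k}$ for $j\ge0$. It gives, for large $|w|$,
$$
\sum_{m\ge0}\pi_m(z)w^{-m}=\frac{\psi_1w}{\psi(w)-z}. \tag{3.2}
$$
The growth of $\pi_m(z)$ is thus governed by the outermost zero of $\psi-z$.

**Lemma 3.2.** *Let $\psi\in\Psi_p(\delta)$ be real and let $z>Z(\rho)$. Then $\psi-z$ has at most one zero in $\rho<|w|<\infty$, counted with multiplicity. If it has a positive zero there, then $\psi_1>0$.*

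*Proof.* On $|w|=\rho$ the function $\psi-z$ has negative real part. By the argument principle, $\zeta(\psi(1/\zeta)-z)$ has exactly one zero in $|\zeta|<1/\rho$. Its value at $\zeta=0$ is $\psi_1$. If $\psi-z$ has a zero $w_0>\rho$, it follows that $\psi_1\ne0$ and that $\psi-z$ is positive on $(w_0,\infty)$. Hence $\psi_1>0$. ∎

**Theorem 3.3.**

*(a) Let $p\in\{2,\infty\}$ and $z>z_*$. With the supremum taken over all $(p,\delta)$-decompositions of length $m$,*
$$
\lim_{m\to\infty}\big(\sup\operatorname{res}_m(z)\big)^{1/m}=\alpha_p(z,\delta):=\frac1{\sup\{\rho>1:Z_p(\rho,\delta)<z\}} .
$$

*(b) Let $p=2$. In every $(2,\delta)$-decomposition, the eigenvalues of $H_m$ have real parts in $[-z_*,z_*]$. Every $z\in(0,z_*)$ is an eigenvalue of $H_m$ in some real $(2,\delta)$-decomposition.*

*Proof.* (a) If $Z(\rho)<z$, then (3.1) gives
$$
\operatorname{res}_m(z)\le\frac{(1+\delta)\rho^{1-m}}{z-Z(\rho)},
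$$
which proves the upper bound.

The function $(w+w^{-1})/2+\delta$ shows that
$$
Z(\rho)\ge(\rho+\rho^{-1})/2+\delta. \tag{3.3}
$$
Hence $\rho_+=1/\alpha_p(z,\delta)$ is finite and $Z(\rho_+)=z$. Take a real maximizer $\psi$ at $\rho_+$ and some $\rho<\rho_+$ with $Z(\rho)<z$. By Lemma 3.2, $\psi_1>0$ and $\rho_+$ is the outermost zero of $\psi-z$. Now (3.2) gives $\limsup|\pi_m(z)|^{1/m}=\rho_+$, which proves the lower bound.

(b) The inclusion follows from Lemma 3.1. For the converse we find a symbol with critical value $z_*$. This is suggested by the role of branch points in limiting Toeplitz spectra [12].

Testing with multiples of $\sum_{k\ge0}(\rho w)^{-k}$ gives $Z(\rho)\ge\delta(1-\rho^{-2})^{-1/2}$. Together with (3.3), this shows that $Z$ attains its minimum at some $\rho_*>1$ and that $z_*>1+\delta$.

A real maximizer $\psi$ at any $\rho$ satisfies $\psi(\rho)\ge z_*\ge\psi(\rho_*)$. Taking weak limits as $\rho\downarrow\rho_*$ and as $\rho\uparrow\rho_*$ gives two maximizers at $\rho_*$, with nonnegative and nonpositive derivative there. A convex combination $\psi$ has derivative zero. It is not constant, since $z_*>1+\delta$. Hence
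$$
\psi(w)=z_*+a(w-\rho_*)^n+\cdots,\qquad n\ge2,\quad a\ne0 .
$$
If $n=2$, then $a>0$, because $\operatorname{Re}\psi\le z_*$ on $|w|=\rho_*$. For $z'$ close to $z_*$, the function $\psi-z'$ has $n$ zeros
$$
\rho_*+\big((z'-z_*)/a\big)^{1/n}(1+o(1)), \tag{3.4}
$$
one for each branch of the root.

First let $z'>z_*$. At least one branch has positive real part, so one of the zeros (3.4) lies in $|w|>\rho_*$. By Lemma 3.2 it is the only zero there. It is therefore real and positive, and $\psi_1>0$. By Hurwitz's theorem, $\psi-z_*$ has no zero in $|w|>\rho_*$, since such a zero would produce a second one for $\psi-z'$. Thus $\psi\ge z_*$ on $[\rho_0,\infty)$, where we take $\rho_0=\rho_*$ if $n\ge3$ and can take $\rho_0\in(1,\rho_*)$ if $n=2$.

Now let $z'\in(z,z_*)$ be close to $z_*$. In either case one of the zeros (3.4) has modulus greater than $\rho_0$. Let $R$ be the largest modulus of a zero of $\psi-z'$. By (3.2), the series $\sum\pi_m(z')\zeta^m$ has radius of convergence $1/R$. It is regular at $\zeta=1/R$, because $\psi(R)\ge z_*>z'$.

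Pringsheim's theorem states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Hence $\pi_m(z')<0$ for some $m$, and $H_m$ has a real eigenvalue $z''>z'$. Multiplying $C$, $F_m$, $H_m$ and $h$ by $z/z''$ completes the proof. ∎

### 3.3. Small perturbations

The extremal problems are evaluated in Appendix A, with the following result.

**Theorem 3.4.**

*(a) For $p=2$, $0<\delta\le1/4$ and $\tau>0$,*
$$
Z_2(e^\tau,\delta)\le(1+2.7\,\delta^{4/5})\cosh\tau+\frac{\delta}{\sqrt\tau},\qquad
1+\delta^{4/5}\le z_*\le1+5\,\delta^{4/5}. \tag{3.5}
$$

*(b) Fix $z>1$ and let $\alpha_0=z-\sqrt{z^2-1}$. As $\delta\to0$,*
$$
\frac{\alpha_2(z,\delta)}{\alpha_0}=1+\frac{K(z)}{\sqrt{z^2-1}}\,\delta^{4/5}+O(\delta),
$$
$$
\frac{\alpha_\infty(z,\delta)}{\alpha_0}=1+\frac{z}{\pi\sqrt{z^2-1}}\,\delta\log\frac1\delta+O(\delta),
$$
*where*
$$
K(z)=\Big(\frac{15\pi}{4\sqrt2}\Big)^{2/5}\bigg[\Big(\frac{z+1}2\Big)^{5/3}+\Big(\frac{z-1}2\Big)^{5/3}\bigg]^{3/5}.
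$$

We can now determine the rate that is estimated in [7, Appendix A].

**Corollary 3.5.** *Fix $\lambda_{\min}<\lambda_{\max}$. Let $S_m(\varepsilon)$ be the supremum of $\|g(B+E_m)b-g_m\|/f(\lambda_{\min})$ over all $f,A,b$ as in Section 1 and all runs with $\|E_m\|\le\varepsilon$. As $\varepsilon\to0$,*
$$
\lim_{m\to\infty}S_m(\varepsilon)^{1/m}=\alpha\Big(1+\frac{2\sigma}{\pi\beta\sqrt{1-\beta^2}}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon)\Big).
$$

*Proof.* Put $\delta=2\sigma\varepsilon/\beta$. For small $\varepsilon$ we have $\|(I-\omega\widetilde C)^{-1}\|\le2/(1-|\omega|)$. Lemma 2.1 for $\widetilde C$ and (3.1) then give $S_m(\varepsilon)=O(\rho^{-m})$ whenever $Z_\infty(\rho,\delta)<z_0$.

For $f(\lambda)=1/\lambda$, the same representation bounds the error from below by a fixed positive multiple of $\operatorname{res}_m(z_0)$. The limit is therefore $\alpha_\infty(z_0,\delta)$, and Theorem 3.4 applies. ∎

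Since $\cosh\tau-\cosh(\tau/2)\ge3\tau^2/8$, the first bound in (3.5) also yields an absolute constant $c_0>0$ such that
$$
Z_2(e^{\tau/2},\delta)\le\cosh\tau-\tau^2/4\qquad\text{if }0<\tau\le1,\ \ \delta\le c_0\tau^{5/2}. \tag{3.6}
$$

**Remark 3.6.** A Hermitian positive definite system with condition number $\kappa$ corresponds to $z=(\kappa+1)/(\kappa-1)$. For large $\kappa$, the critical error per matrix-vector product, relative to the norm of the matrix, is therefore of order $\kappa^{-5/4}$. Below a small multiple of this value, (3.6) shows that the computed residuals converge at no less than half the Chebyshev rate. Above a large multiple, Theorems 3.3(b) and 3.4(a) show that the projected system can be singular. ⋄

## 4. Admissible tolerances for the inner iteration

Given tolerances $\varepsilon_1,\dots,\varepsilon_m$, let
$$
\mathcal E_m=\sup\frac{\|f(A)b-g_m\|}{f(\lambda_{\min})},
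$$
where the supremum is over all $f,A,b$ as in Section 1 and all runs of length $m$ with $\|r_j\|\le\varepsilon_j$. An undefined $g_m$ counts as an infinite error. In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Theorem 4.1.** *There are absolute constants $c\in(0,1)$ and $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$ and $m\ge1$.*

*(a) If $\varepsilon_j=\eta\,\alpha^{m-j}$ with $0\le\eta\le c\kappa^{-5/8}$, then*
$$
\mathcal E_m\asymp\alpha^m\big(1+\eta\,m\,\kappa^{3/8}\big).
$$

*(b) If $\varepsilon_j=\eta$ for all $j$, with $0\le\eta\le c\kappa^{-5/8}$, then*
$$
\kappa^{5/8}\eta\ \lesssim\ \mathcal E_m\ \lesssim\ \kappa^{5/8}\eta+\kappa^{1/2}\alpha^{m/2}.
$$

*(c) If $m\ge\kappa^{1/4}$ and $\varepsilon_j\ge3\kappa^{-5/8}\alpha^{m-j}$ for all $j\le m$, then $\mathcal E_m=\infty$.*

*The lower bound in (a) holds already for $f(\lambda)=\lambda^{-1}$, and those in (b) and (c) for $f(\lambda)=\lambda^{-1/2}$.*

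The proof occupies Sections 4.1–4.3. We take $\kappa_0$ large enough that $\gamma\le1/4$. Then
$$
\gamma\asymp1-\alpha\asymp\kappa^{-1/4},\qquad d\asymp1-\beta\asymp\gamma^2,\qquad \|F_me_j\|\le3\|r_j\|.
$$

### 4.1. Breakdown under geometric relaxation

Let $M$ be the $(m-1)\times m$ matrix given by $(Mx)_j=\alpha^{-1/2}x_j-\alpha^{1/2}x_{j+1}$, and put
$$
H_m=z_0I-\tfrac12M^TM .
$$
This matrix is tridiagonal with off-diagonal entries $1/2$. The kernel of $M$ is spanned by the unit vector $u$ with
$$
u_j=\alpha^{m-j}\sqrt{\frac{1-\alpha^2}{1-\alpha^{2m}}},
$$
so $H_mu=z_0u$. The matrix $z_0I-\frac12MM^T$ is tridiagonal with zero diagonal and off-diagonal entries $1/2$. Hence the other eigenvalues of $H_m$ are $\cos(k\pi/m)$ for $1\le k<m$.

Take
$$
C=H_m-d\,uu^T,\qquad F_m=d\,uu^T,\qquad v_j=e_j,\qquad h=0,
$$
and append a decoupled coordinate for $v_{m+1}$. Then $Cu=u$ and $\|C\|=1$. Since $d/(z_0+1)=\kappa^{-1/2}$, equation (2.2) gives
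$$
r_j=-\kappa^{-1/2}u_j\,u .
$$
We have $1-\alpha^2\le4\kappa^{-1/4}$, and $\alpha^{2m}\le1/2$ for $m\ge\kappa^{1/4}$. Thus $\|r_j\|\le3\kappa^{-5/8}\alpha^{m-j}$.

The eigenvalue $z_0$ corresponds to $\lambda=0$, so $g_m$ is undefined for $f(\lambda)=\lambda^{-1/2}$. The error is also unbounded among runs for which $g_m$ exists. Indeed, multiplying $C$, $F_m$ and $H_m$ by $s\in(0,1)$ decreases the residual norms, while $u^Tg_m\to\infty$ as $s\uparrow1$. This proves (c).

Note that the eigenvalues of $C$ in this example are Chebyshev points, and the residual norms grow at exactly the rate used in (1.2).

### 4.2. Upper bounds

*Constant tolerances.* For small $c$, we may apply (3.6) with $\tau=\gamma$ and then Lemma 3.1 with $\rho=\alpha^{-1/2}$. This shows that $g_m$ is defined and that $\|Dy\|\lesssim\gamma^{-2}$ for $|\omega|\le\beta$. Hence
$$
h|y_m|\lesssim\gamma^{-2}\alpha^{m/2},\qquad
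\|F_my\|\le3\eta\sum_j|y_j|\le\frac{3\eta\|Dy\|}{\sqrt{1-\alpha}}\lesssim\eta\gamma^{-5/2}.
$$
Lemma 2.1 gives the upper bound in (b).

*Geometric tolerances.* Here we use a perturbed Chebyshev recurrence, a device from the finite precision analysis of Druskin and Knizhnerman [5]. Put $\Delta=3\eta/\sqrt{1-\alpha^2}$. The first $j$ columns of $F_m$ form a matrix of norm at most $\Delta\alpha^{m-j}$. For small $c$,
$$
\Delta\le(1-\alpha)^2/4\le(1-\beta)/2 .
$$
Thus $\|H_m\|$ and $\|\widetilde C\|$ are at most $1+\Delta<z_0$. The inverses of $I-\omega H_m$ and $I-\omega\widetilde C$ have norm at most $2/(1-|\omega|)$.

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. For $k\le m$, the vector $q_k=T_k(\widetilde C)b$ lies in the span of $v_1,\dots,v_{k+1}$. With $G=F_mV_m^H$, the three-term recurrence gives
$$
q_k=T_k(C)b+U_{k-1}(C)Gq_0+2\sum_{j=1}^{k-1}U_{k-1-j}(C)Gq_j .
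$$
Since $\|U_j(C)\|\le j+1$,
$$
\|q_k\|\le1+2\Delta\sum_{j=0}^{k-1}(m-j)\alpha^{m-j-1}\|q_j\|\le1+\tfrac12\max_{j<k}\|q_j\|.
$$
Therefore $\|q_k\|\le2$. Also $\|T_k(H_m)e_1\|=\|V_m^Hq_k\|\le2$ for $k\le m$.

By continuity we may assume $\omega\ne0$. Define a polynomial $P_k$ of degree less than $k$ by $1-(1-\omega x)P_k(x)=T_k(x)/T_k(1/\omega)$. Then both
$$
\|y-P_k(H_m)e_1\|\quad\text{and}\quad\|(I-\omega\widetilde C)^{-1}b-P_k(\widetilde C)b\|
\quad\text{are at most}\quad\frac4{(1-|\omega|)\,|T_k(1/\omega)|}. \tag{4.1}
$$

Take $k=m$ and use $P_m(\widetilde C)b=V_mP_m(H_m)e_1$ together with (2.6) for $\widetilde C$. Since $T_m(z)/z$ is nondecreasing for $z\ge1$, we obtain
$$
\|(I-\omega\widetilde C)^{-1}hy_mv_{m+1}\|\le\frac8{(1-|\omega|)\,|\omega T_m(1/\omega)|}\le\frac{16\,\alpha^m}{\beta(1-|\omega|)}. \tag{4.2}
$$
Replacing $\widetilde C$ by $C$ on the left costs at most the factor $\|(I-\omega C)^{-1}(I-\omega\widetilde C)\|\le3/2$.

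The vector $P_k(H_m)e_1$ vanishes beyond its first $k$ entries. Hence (4.1) implies $\sum_{j>k}|y_j|^2\lesssim\gamma^{-4}\alpha^{2k}$ for $0\le k<m$. Summation by parts gives $\sum_j\alpha^{-2j}|y_j|^2\lesssim\gamma^{-4}(1+m\gamma)$. By the Cauchy–Schwarz inequality,
$$
\|F_my\|\le3\eta\sum_j\alpha^{m-j}|y_j|
\lesssim\eta\alpha^m\gamma^{-2}\sqrt{m(1+m\gamma)}
\le\eta\alpha^m\big(\gamma^{-5/2}+m\gamma^{-3/2}\big). \tag{4.3}
$$
Insert (4.2) and (4.3) into Lemma 2.1 and use $\eta\gamma^{-5/2}\lesssim1$. This proves the upper bound in (a).

### 4.3. Lower bounds

We construct inner errors that hide one direction from the iteration.

*The example.* Let $L=\lceil1/\gamma\rceil$ and choose any $n\ge m+2L$. Define a symmetric tridiagonal matrix $J\in\mathbb R^{n\times n}$ by
$$
2\,x^T(I-J)x=\gamma^2x_1^2+(x_2-\sqrt\gamma\,x_1)^2+\sum_{j=2}^n(x_{j+1}-x_j)^2,\qquad x_{n+1}=0 .
$$
Thus $J_{11}=1-(\gamma+\gamma^2)/2$, the remaining diagonal entries vanish, and the off-diagonal entries are $\sqrt\gamma/2,\frac12,\dots,\frac12$. Let $\varphi_j=\eta\alpha^{m-j}$ for $2\le j\le m/2$ and $\varphi_j=0$ otherwise. Put
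$$
C=\begin{bmatrix}J&\varphi\\ \varphi^T&1-d\end{bmatrix},\qquad u=e_{n+1}.
$$

We first check that $\|C\|\le1$. Telescoping and the Cauchy–Schwarz inequality give
$$
x_j^2\le2(\gamma^{-1}+j)\,x^T(I-J)x\qquad(j\ge2).
$$
Alternating the signs of the $x_j$ gives the same bound with $I+J$, since $J_{11}\ge0$. Therefore
$$
\varphi^T(I\pm J)^{-1}\varphi\le2(\gamma^{-1}+m)\|\varphi\|_1^2\lesssim(\gamma^{-1}+m)\,\alpha^m\eta^2\gamma^{-2}\lesssim c^2\gamma^2 .
$$
Also $\|\varphi\|\lesssim\eta\gamma^{-1/2}\lesssim c\gamma^2$. For small $c$, both quantities are at most $d$. The Schur complements of $I\pm J$ in $I\pm C$ are then nonnegative, so $\|C\|\le1$.

Take $v_j=e_j$ and let the $j$th error column be $-\varphi_ju$. This gives decompositions of all lengths $k\le n$, with $H_k$ a leading block of $J$. The run terminates at step $n$.

Regarding $\varphi$ as a vector in $\mathbb R^{n+1}$, we have $(z_0I+C)u=2u+\varphi$. Hence
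$$
\|(z_0I+C)^{-1}u\|\le\tfrac12(1+\|\varphi\|/d)\le1,
$$
and (2.2) gives $\|r_j\|\le\varphi_j$. Each $g_k$ vanishes beyond its first $k$ entries, so it remains to bound the corresponding entries of $f(A)b$ from below.

*The resolvent.* Let $z=\cosh\tau$ with $\gamma\le\tau\le2\gamma$, and let $x=(zI-J)^{-1}e_1$. Rows $2,\dots,n$ give, for some scalar $a$,
$$
x_j=a\sinh((n+1-j)\tau)\quad(j\ge2),\qquad \sqrt\gamma\,x_1=a\sinh(n\tau).
$$
The first row becomes
$$
a\Big[\big(z-1+\tfrac{\gamma^2}2\big)\sinh(n\tau)+\tfrac\gamma2\big(\sinh(n\tau)-\sinh((n-1)\tau)\big)\Big]=\sqrt\gamma .
$$
The bracket is positive and $\lesssim\gamma^2e^{n\tau}$. Thus
$$
x_j\gtrsim\gamma^{-3/2}e^{-j\tau}\qquad(2\le j\le n-L). \tag{4.4}
$$

Let $X=(zI-C)^{-1}e_1$. All entries of $C$ are nonnegative, so the Neumann series and the last row of this system give
$$
X_j\ge x_j\quad(j\le n),\qquad u^TX=\frac{\varphi^TX}{z-1+d}\gtrsim\gamma^{-2}\varphi^Tx . \tag{4.5}
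$$

For $0\le t\le\lambda_{\min}$, the point $z=1/\omega$ lies in $[z_0,z_0^2]\subset[\cosh\gamma,\cosh2\gamma]$, and $\nu(t)\asymp\gamma^2/\lambda_{\min}$. By (2.3), the entries of $(A+tI)^{-1}b$ other than the first equal those of $\nu(t)z^2X$.

*Part (a).* Take $f(\lambda)=1/\lambda$, so that $t=0$ and $\tau=\gamma$. By (4.4) and (4.5), entries $m+1,\dots,m+L$ of $f(A)b$ together have norm $\gtrsim\alpha^mf(\lambda_{\min})$. If $m\ge8$, then also
$$
u^Tf(A)b\gtrsim f(\lambda_{\min})\,\varphi^Tx\gtrsim f(\lambda_{\min})\,m\,\eta\,\alpha^m\gamma^{-3/2}.
$$
For $m<8$ we have $\eta m\kappa^{3/8}\lesssim1$. This proves the lower bound in (a).

*Part (b).* Use the vector $\varphi$ belonging to $m=2L$, and take $n$ large enough for the number of steps considered. Then $\|r_j\|\le\eta$ for all $j$. By (4.4), $\varphi^Tx\gtrsim\eta\gamma^{-5/2}$ for every $\tau\in[\gamma,2\gamma]$.

Let $f(\lambda)=\lambda^{-1/2}$. Its measure is $d\mu=dt/(\pi\sqrt t)$, so $\mu([0,\lambda_{\min}])=\frac2\pi\lambda_{\min}f(\lambda_{\min})$. We split the integral for $u^Tf(A)b$ into three ranges.

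- The range $t\le\lambda_{\min}$ contributes $\gtrsim\eta\gamma^{-5/2}f(\lambda_{\min})$, by (4.5).
- The range $\lambda_{\min}<t\le\sigma$ contributes a nonnegative amount, because $\omega\ge0$ and $C$ has nonnegative entries.
- For $t>\sigma$ we have $\omega<0$. With $Y=(I-\omega C)^{-1}e_1$, the last row gives $|u^TCY|=|\varphi^TY|/(1-\omega(1-d))\le\|\varphi\|/(1-|\omega|)$. By (2.3) and (2.5), this range contributes at most $\|\varphi\|f(\lambda_{\min})\lesssim\eta\gamma^{-1/2}f(\lambda_{\min})$ in modulus.

For large $\kappa_0$ the first range dominates. Every iterate of this run therefore satisfies
$$
\|f(A)b-g_k\|\gtrsim\kappa^{5/8}\eta\,f(\lambda_{\min}). \tag{4.6}
$$
This completes the proof of Theorem 4.1. ∎

### 4.4. Consequences for relaxation

**Corollary 4.2.** *Let $\kappa\ge\kappa_0$.*

*(a) Let $f(\lambda)=\lambda^{-1/2}$ and $0<\varepsilon\le c\kappa^{-1/8}f(\lambda_{\min})$. There are $A$, $b$ and a run obeying (1.2) in which every iterate has error $\gtrsim\kappa^{1/8}\varepsilon$.*

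*(b) Let $\mathrm{tol}>0$ be smaller than a suitable absolute constant. Consider all $\varepsilon_1$ for which the tolerances $\varepsilon_j=\varepsilon_1\alpha^{1-j}$ give $\mathcal E_m\le\mathrm{tol}$ for some $m$. Their supremum is*
$$
\asymp\frac{\mathrm{tol}}{\kappa^{5/8}\log(1/\mathrm{tol})}.
$$

*Proof.* (a) For this function, (1.2) reads
$$
\varepsilon_1=\frac{\varepsilon}{f(\lambda_{\min})\,(\kappa^{1/2}+\kappa^{1/4}+1+\kappa^{-1/4})}.
$$
Thus $\varepsilon_1\le c\kappa^{-5/8}$, and all later tolerances are larger. Apply (4.6) with $\eta=\varepsilon_1$.

(b) Choose the least $m$ for which $\alpha^m$ is below a small fixed multiple of $\mathrm{tol}$. Then $m\asymp\kappa^{1/4}\log(1/\mathrm{tol})$ and $m\ge\kappa^{1/4}$. With $\eta=c\kappa^{-3/8}/m$, Theorem 4.1(a) gives $\mathcal E_m\le\mathrm{tol}$, and $\varepsilon_1=\eta\alpha^{m-1}$ has the stated order.

Conversely, suppose $\mathcal E_m\le\mathrm{tol}$ and put $\eta=\varepsilon_m$. Decreasing the tolerances cannot increase $\mathcal E_m$. Theorem 4.1(a) with zero tolerances therefore gives $\alpha^m\lesssim\mathrm{tol}$, so $m\gtrsim\kappa^{1/4}\log(1/\mathrm{tol})$ and $m\ge\kappa^{1/4}$. Part (c) of the theorem forces $\eta<3\kappa^{-5/8}$. Part (a), applied to $c\eta/3$, now gives $\varepsilon_1m\kappa^{3/8}\lesssim\mathrm{tol}$. ∎

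## 5. Comparison with the earlier estimates

Table 1 collects the results. Its first two rows refer to a fixed spectral interval and $\varepsilon\to0$, and its last two rows to large $\kappa$.

| Quantity | From [7] | Worst case |
|---|---|---|
| Loss in the convergence factor, $\lVert E_m\rVert\le\varepsilon$ | $O(\sqrt\varepsilon)$ | $\Theta(\varepsilon\log(1/\varepsilon))$ |
| Loss in the factor of the computed residuals, $\lVert Br_j\rVert\le\varepsilon$ for all $j$ | no bound uniform in $m$ | $\Theta(\varepsilon^{4/5})$ |
| Largest constant residual tolerance excluding breakdown, $m\ge\kappa^{1/4}$ | order $\kappa^{-1/2}m^{-1/2}$ suffices | $\Theta(\kappa^{-5/8})$ |
| First tolerance of geometric relaxation for error $\mathrm{tol}\cdot f(\lambda_{\min})$ | order $\mathrm{tol}\,\kappa^{-1/2}$ for $\lambda^{-1}$ and $\lambda^{-1/2}$ (empirical) | $\Theta\big(\mathrm{tol}\,\kappa^{-5/8}/\log(1/\mathrm{tol})\big)$ |

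*Table 1. Earlier estimates and sharp orders over all Stieltjes functions and admissible inner errors.*

These results are consistent with the success of (1.2) in the experiments of [7]. The condition number there is $2001$, so $\kappa^{1/8}$ is only about $2.6$. In addition, the examples of Section 4 use residuals that all point in the same direction, which a particular inner solver need not produce.

## 6. Conclusions

For Hermitian matrices, the worst-case convergence factor of the inexact Arnoldi process is determined by a scalar extremal problem, and Toeplitz matrices attain it. A bound on the accumulated perturbation leads to an $L^\infty$ constraint and a loss of order $\delta\log(1/\delta)$. A bound on each step leads to an $L^2$ constraint and a loss of order $\delta^{4/5}$.

For the shift-and-invert method and large $\kappa$, geometric relaxation can be justified a priori once its first tolerance is chosen as in Corollary 4.2(b). That choice is optimal up to a constant factor.

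Our upper bounds hold for every inner solver that meets the tolerances. The lower bounds use prescribed residuals, and we have not shown that conjugate gradients can produce them. Whether the structure of conjugate gradient residuals permits larger tolerances remains open.

## Appendix A. Evaluation of the extremal problems

We prove Theorem 3.4. Write $\mathcal I=[-1,1]$, $\rho=e^\tau$ and $x=\cosh\tau$. All $O$-terms are locally uniform in $\tau>0$.

Split a real $\psi\in\Psi_p(\delta)$ as
$$
\psi=\ell+\chi,\qquad \ell(w)=\psi_0+\psi_1(w+w^{-1}),\qquad\chi(w)=\sum_{k\ge1}\chi_kw^{-k}.
$$
On the circle $\ell$ is real, so $\operatorname{Im}\chi=\operatorname{Im}\psi$. Parseval's identity gives $\|\operatorname{Re}\chi\|_2=\|\operatorname{Im}\chi\|_2\le\delta$. Therefore
$$
|\chi(\rho)|\le\sqrt2\,\delta(\rho^2-1)^{-1/2}\le\delta/\sqrt\tau .
$$

Let $s_\pm=\max\{0,\,2|\psi_1|\pm\psi_0-1\}$ be the amounts by which $\ell$ overshoots $\pm1$ on the circle, and let $s=\max\{s_+,s_-\}$. Then
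$$
\psi(\rho)\le x+\frac{x+1}2s_++\frac{x-1}2s_-+\frac\delta{\sqrt\tau}\le(1+s)x+\frac\delta{\sqrt\tau}. \tag{A.1}
$$

**Upper bounds for $p=2$.** Since $\operatorname{dist}(\psi,\mathcal I)^2=\operatorname{dist}(\operatorname{Re}\psi,\mathcal I)^2+(\operatorname{Im}\psi)^2$,
$$
\|\operatorname{dist}(\ell,\mathcal I)\|_2\le\|\operatorname{dist}(\operatorname{Re}\psi,\mathcal I)\|_2+\|\operatorname{Im}\psi\|_2\le\sqrt2\,\delta .
$$
We have $2|\psi_1|\le1+s$. At angular distance $\theta$ from the corresponding extremum, the overshoot is therefore at least $s_\pm-(1+s)\theta^2/2$. Integrating the squares of the positive parts gives
$$
\frac{8\sqrt2}{15\pi}\cdot\frac{s_+^{5/2}+s_-^{5/2}}{\sqrt{1+s}}\le2\delta^2 . \tag{A.2}
$$
For $\delta\le1/4$, this implies first $s<1$ and then $s\le2.7\,\delta^{4/5}$. With (A.1), it proves the first bound in (3.5).

For $\tau=\delta^{2/5}$ we have $\cosh\tau\le1+0.52\,\tau^2\le1.18$, and hence $z_*\le1+5\delta^{4/5}$. Finally, Hölder's inequality with exponents $5/2$ and $5/3$, applied to (A.1) and (A.2), yields
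$$
Z_2(\rho,\delta)\le x+K(x)\delta^{4/5}+O(\delta). \tag{A.3}
$$

**Lower bounds for $p=2$.** On the circle, the function $(1+s)(w+w^{-1})/2$ leaves $\mathcal I$ by at most $s$. It does so on a set of measure
$$
\tfrac2\pi\arccos\tfrac1{1+s}\le\tfrac2\pi\sqrt{2s}\le\sqrt s .
$$
It therefore belongs to $\Psi_2(\delta)$ for $s=\delta^{4/5}$, which proves $z_*\ge1+\delta^{4/5}$.

To match (A.3), choose $s_\pm>0$ in the ratio that gives equality in Hölder's inequality. Let $\ell$ have $\psi_1>0$ and range $[-1-s_-,1+s_+]$ on the circle. Let $e$ be $\ell$ minus its nearest point in $\mathcal I$. The integration leading to (A.2) now gives
$$
\|e\|_2^2=\frac{8\sqrt2}{15\pi}\big(s_+^{5/2}+s_-^{5/2}\big)(1+O(s)).
$$
Scale $s_\pm$ so that $\|e\|_2=\sqrt2\,\delta$.

Let $\chi$ be the real series in nonpositive powers of $w$ with $\operatorname{Re}\chi=-e/2$ on the circle. For $\psi=\ell+\chi$, we have $\operatorname{dist}(\operatorname{Re}\psi,\mathcal I)=|e|/2$ and $\|\operatorname{Im}\psi\|_2\le\|e\|_2/2$. Thus $\psi\in\Psi_2(\delta)$. Since $\chi(\rho)=O(\delta)$, equality holds in (A.3).

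**Upper bound for $p=\infty$.** Put $r=\sqrt\delta$. The mean of $\operatorname{Re}\chi$ over the arc $|\theta|\le r$ is
$$
\sum_{k\ge1}\chi_k\frac{\sin kr}{kr}=-\frac2\pi\int_0^\pi\operatorname{Im}\chi(e^{i\theta})\,Q(\theta)\,d\theta,
$$
where
$$
Q(\theta)=\sum_{k\ge1}\frac{\sin kr\,\sin k\theta}{kr}=\frac1{2r}\log\left|\frac{\sin((\theta+r)/2)}{\sin((\theta-r)/2)}\right|\ge0\qquad(0<\theta<\pi).
$$
Termwise integration gives
$$
\int_0^\pi Q(\theta)\,d\theta=\frac1r\int_0^r\log\cot\frac\theta2\,d\theta\le1+\log\frac2r .
$$
The mean therefore has modulus at most $\frac\delta\pi\log\frac1\delta+O(\delta)$. The same holds on the arc centred at $\pi$.

On these two arcs, $\ell$ differs from its extreme values by $O(\delta)$, while $|\operatorname{Re}\psi|\le1+\delta$. Hence $s\le\frac\delta\pi\log\frac1\delta+O(\delta)$, and (A.1) gives
$$
Z_\infty(\rho,\delta)\le x\Big(1+\frac\delta\pi\log\frac1\delta\Big)+O(\delta). \tag{A.4}
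$$

**Lower bound for $p=\infty$.** For small $\delta$, put $s=\frac\delta\pi\log\frac1\delta-\frac\delta4>0$ and
$$
\psi(w)=\frac{1+s}2\,(w+w^{-1})-\frac{2\delta}\pi\log\frac{w+(1-r)}{w-(1-r)} .
$$
On the circle the quotient has positive real part, so $|\operatorname{Im}\psi|\le\delta$. For $|\theta|\le\pi/2$, its numerator has modulus in $[1,2]$ and its denominator has modulus in $[r,r+|\theta|]$. Using $\cos\theta\le1-4\theta^2/\pi^2$, we obtain
$$
-1\le-\frac{2\delta}\pi\log\frac2r\le\operatorname{Re}\psi(e^{i\theta})
\le1-\frac\delta4+\frac{2r|\theta|}\pi-\frac{4\theta^2}{\pi^2}\le1 .
$$
Since $\psi$ is odd, it belongs to $\Psi_\infty(\delta)$. As $\psi(\rho)=(1+s)x+O(\delta)$, equality holds in (A.4).

**The convergence factors.** Write $z=\cosh\tau_0$ and $\alpha_p(z,\delta)=e^{-\tau_+}$. By (3.3), (A.3) and (A.4), we have $z>z_*$ for small $\delta$, and $\tau_+\to\tau_0$ as $\delta\to0$. Insert the expansions (A.3) and (A.4) into $Z_p(e^{\tau_+},\delta)=z$ and expand $\cosh\tau_+$ about $\tau_0$. Since $\sinh\tau_0=\sqrt{z^2-1}$, this gives Theorem 3.4(b). ∎
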